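# SYNTACTIC CHARACTERIZATION OF LEARNABILITY OF STRUCTURES WITH MIND CHANGES ON BOTH SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every countable ordinal $\alpha$, we characterize syntactically the families of structures learnable with $\alpha$ mind changes from a source that may change its own mind, at any level of the Ershov hierarchy. We also compute the exact cost of restarting an informant or a text, characterize d.c.e.-learnability, and relate optimal mind change bounds to indiscernible types.

## 1. Introduction

Whether a family of structures can be learned is closely tied to the form of the sentences that tell its members apart. Two resources affect this form: how often the learner may replace a conjecture, and how often the source of information may retract a fact. In this paper, the two vary together.

A structure is chosen from a known countable family $\mathfrak K$, and a source describes a copy of it in finite installments. The source may correct itself within a prescribed budget. The learner must settle on the right isomorphism type within a budget of its own.

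Learning in the limit is due to Putnam [16] and Gold [12], and ordinal bounds on mind changes to Freivalds and Smith [11]; see also [1]. For correct data, such bounds were described topologically by Luo and Schulte [13] and de Brecht [7], and syntactically, for binary classification, by Martin and Sharma [15]. Stephan [18] showed that learning in the limit from noisy informant amounts to finite learning with the halting oracle.

For structures, following earlier work of Martin and Osherson [14], explanatory learning from informant and from text was characterized by infinitary $\Sigma_2$-sentences in [5, 4]. Mind changes were studied in [3, 2]. The closest work is by Fokina and Lempp [9]. They characterized learning from an error-free informant with a finite bound $n$ on mind changes. Separately, with no bound on the learner, they characterized learning from $\Delta^0_2$ and from c.e. information. For d.c.e. information they treated two special cases and left the general one open.

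Our main result, Theorem 4.2, extends their characterization of $n$-learning to all countable ordinals and, at the same time, to sources with arbitrary budgets for corrections and restarts. Its sentences mention the remaining budgets. The other results give criteria in the original signature.

- Theorem 3.1 characterizes explanatory learning from each of these sources, and settles the d.c.e. case.
- Theorem 4.5 gives the exact trade-off between restarts of an informant or text and mind changes of the learner.
- Theorem 5.2 determines, for each type of source, when some ordinal bound exists.
- Theorem 6.2 treats finite signatures in which every fact may be revised $\delta$ times. The indiscernible types of the structures determine the optimal bound up to a single revision of the source. For finite $\delta$, the bound is $\rho\delta+O(1)$ with an explicit rational $\rho$.

## 2. Terminology and set-up

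Fix a countable relational signature $\mathcal L$. All structures to be learned have domain $\omega$, and equality is never misreported. Throughout, $\mathfrak K=\{\mathcal A_i\mid i<\kappa\}$, where $2\le\kappa\le\omega$, consists of pairwise non-isomorphic structures. An *atom* is a sentence $R(\bar a)$ with $R\in\mathcal L$ and $\bar a$ from $\omega$. A *literal* $\lambda$ is an atom or a negated atom, and $\bar\lambda$ is its opposite. We use that the natural sum of ordinals is strictly increasing in each argument, and that the ordinals below $\omega^e$ are closed under it.

**Definition 2.1.** A *source type* is a pair $\tau=(b,\beta)$, where $\beta$ is a countable ordinal and, for each $R\in\mathcal L$, the values $b(R)$ and $b(\neg R)$ are either both countable ordinals or both $\infty$. Accordingly, $R$ and its literals are called *bounded* or *free*. We write $b(\lambda)$ for the value at the signed symbol of $\lambda$, and call $\lambda$ *reliable* if $b(\lambda)=0$.

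A *report* $p$ consists of a consistent set of literals, a *weight* for each of them, and an ordinal $g(p)\le\beta$. A bounded literal $\lambda$ has an ordinal weight at most $b(\lambda)$. A free literal has weight $\infty$, and we agree that $\infty<\infty$. We write $p\sqsubseteq q$ if either

- $g(q)<g(p)$ (a *restart*), or
- $g(q)=g(p)$ and, whenever $p$ contains $\lambda$ with weight $\xi$, the report $q$ contains $\lambda$ with weight $\le\xi$ or $\bar\lambda$ with weight $<\xi$.

A *$\tau$-source* for a structure $\mathcal S$ is a sequence $p_0\sqsubseteq p_1\sqsubseteq\cdots$ of finite reports such that each literal true in $\mathcal S$ belongs to almost all $p_s$. A *history* is a nonempty finite $\sqsubseteq$-increasing sequence of finite reports, with repetitions allowed.

So each atom has its own counter, as in the Ershov hierarchy [8], and a restart discards everything said so far. A reliable literal reported after the last restart is true.

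**Definition 2.2.** A *learner* $L$ maps histories to $\kappa\cup\{?\}$. It **Ex**-*learns* $\mathfrak K$ from $\tau$-sources if it converges to $i$ on every $\tau$-source for a copy of $\mathcal A_i$. It *$\alpha$-learns* $\mathfrak K$ if, moreover, there is a *counter* $F$ from histories to ordinals $\le\alpha$ which, along every such source, never increases and decreases whenever $L$ abandons a conjecture other than $?$.

With $\beta=0$, we recover the kinds of information considered in [9]:

| $b(R)$ | $b(\neg R)$ | information |
|---|---|---|
| $0$ | $0$ | informant |
| $0$ | $1$ | c.e., equivalently text |
| $1$ | $1$ | weakly d.c.e. |
| $1$ | $2$ | d.c.e. |
| $\infty$ | $\infty$ | $\Delta^0_2$ |

In [9], a source is a path that answers each atomic question infinitely often. To turn a path into reports, record the latest answers and use the numbers of changes still permitted as weights. Conversely, answer each question by advancing to a later report that decides it. Both translations work stage by stage and preserve the limit, so the notions of learnability agree.

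A *weighted structure* is a report whose literals form the atomic diagram of a structure. Along a source, $g$ and the weight of each atom stabilize, so the source has a weighted structure $M$ as its *limit*. The relation $\sqsubseteq$ is transitive, and we have:

- **(S1)** A finite report $p$ satisfies $p\sqsubseteq M$ iff $p\sqsubseteq p_s$ for some $s$, and then for almost all $s$.
- **(S2)** A history whose last report is $\sqsubseteq M$ extends to a source with limit $M$, obtained by appending large finite parts of $M$.

A literal is *fresh* if its weight is $b(\lambda)$. If the last report of a history is true in $\mathcal S$, we can *continue along* $\mathcal S$ by adding the remaining literals of $\mathcal S$ one at a time, all fresh. To *withdraw* $\lambda$ is to replace it by $\bar\lambda$ with weight $0$, or $\infty$ if $\lambda$ is free. A fresh literal that is not reliable can always be withdrawn.

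Finally, a *guard* $\chi(\bar x)$ is a finite, possibly empty, conjunction of reliable literals in the variables $\bar x$, together with the inequalities saying that these variables are distinct.

## 3. Ex-learning and d.c.e.-learning

When the learner has no bound, the only relevant feature of a source type is its set of reliable literals.

**Theorem 3.1.** *The family $\mathfrak K$ is* **Ex***-learnable from $\tau$-sources iff there are sentences*
$$\psi_i=\exists\bar x\,\Big(\theta_i(\bar x)\wedge\bigwedge_m\neg\exists\bar y\,\chi_{i,m}(\bar x,\bar y)\Big),$$
*with $\theta_i$ finitary quantifier-free and each $\chi_{i,m}$ a guard, such that $\mathcal A_i\models\psi_j$ iff $i=j$.*

The second half of the proof combines the locking argument of [6] with the retraction strategy in [9, Theorem 3.2].

*Proof.* Given the sentences, list all pairs $(i,\bar a)$ in order type $\omega$. A report *accepts* $(i,\bar a)$ if it decides the atoms of $\theta_i(\bar a)$, makes that formula true, and makes no instance $\chi_{i,m}(\bar a,\bar c)$ true. The learner outputs the index of the first accepted pair, or $?$ if there is none. If $\bar a$ witnesses $\psi_i$ in the presented structure, then almost all reports accept $(i,\bar a)$, because reliable literals reported after the last restart are true. Otherwise almost all reports reject it. So the learner converges to the right index.

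Conversely, let $L$ learn $\mathfrak K$, and assume that no sentence of this form holds in $\mathcal A_i$ alone. Let $\bar a$ be distinct elements of $\mathcal A_i$ satisfying a quantifier-free $\theta$. Form a sentence as above from $\theta$, the distinctness of $\bar x$, and all guards $\chi$ with $\mathcal A_i\not\models\exists\bar y\,\chi(\bar a,\bar y)$. It holds in some $\mathcal A_j$ with $j\ne i$. Hence $\mathcal A_j$ has distinct elements $\bar c$ satisfying $\theta$ such that, for every guard $\chi$,
$$\mathcal A_j\models\exists\bar y\,\chi(\bar c,\bar y)\quad\Longrightarrow\quad\mathcal A_i\models\exists\bar y\,\chi(\bar a,\bar y).\tag{1}$$

We build a source without restarts. Between rounds, we keep a finite injection $f$ into $\mathcal A_i$ that is defined on the constants of the last report and makes all its literals true. Both are empty at first. Round $n$ has three steps.

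1. Extend $f$, and add fresh literals true under $f$, so that the first $n$ atoms are decided and $n\in\operatorname{dom}f\cap\operatorname{ran}f$.
2. Let $\bar d$ list $\operatorname{dom}f$, let $\bar a=f(\bar d)$, and let $\theta$ be the conjunction of the report. Choose $j$ and $\bar c$ as above. Continue along a copy of $\mathcal A_j$ in which $\bar d$ plays the role of $\bar c$, until $L$ outputs $j$ at a new stage.
3. By (1), extend $f$ injectively to the new constants so that all reliable literals of the report are true under $f$. Any literal false under $f$ is then unreliable and was added in step 2. Withdraw all such literals.

A literal present at the end of a round is never withdrawn. So we obtain a source for the copy $f^{-1}(\mathcal A_i)$, on which $L$ is wrong infinitely often. This is a contradiction. □

For informants and texts, this gives the theorems of [5, 4]. If no literal is reliable, guards consist of inequalities only, and $\psi_i$ reduces to a finitary existential sentence.

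**Corollary 3.2.** *If no literal is reliable, then $\mathfrak K$ is* **Ex***-learnable from $\tau$-sources iff there are finitary existential sentences $\psi_i$ such that $\mathcal A_i\models\psi_j$ iff $i=j$. In particular, this condition characterizes d.c.e.-learnability in every signature.*

The $\Delta^0_2$ and weakly d.c.e. cases are [9, Theorem 3.2 and Remark 3.3]. The d.c.e. case can also be deduced from these two, since it lies between them.

## 4. $\alpha$-learning

Once the learner has a bound, the sizes of the budgets matter, so our sentences will mention them. For a finite report $p$ and any report $q$, write $q\models\exists p$ if $\pi(p)\sqsubseteq q$ for some permutation $\pi$ of $\omega$. On weighted structures, $\exists p$ is the finitary existential sentence
$$g<g(p)\ \vee\ \Big(g=g(p)\wedge\exists\text{ distinct }\bar x\ \bigwedge\lambda^{\xi}(\bar x)\Big).$$
The conjunction is over the literals $\lambda$ of $p$ with their weights $\xi$, and $\lambda^\xi$ says that $\lambda$ holds with weight $\le\xi$ or fails with weight $<\xi$. For informants, $\exists p$ is an ordinary existential $\mathcal L$-sentence.

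**Definition 4.1.** A sequence $\{\psi_i\}_{i<\kappa}$ has *depth at most $\alpha$* if there is a set $\Phi$ of triples $(\varphi,i,\xi)$, with $\varphi$ of the form $\exists p$, *label* $i<\kappa$ and *rank* $\xi\le\alpha$, such that
$$\psi_i=\bigvee_{(\varphi,i,\xi)\in\Phi}\Big(\varphi\wedge\bigwedge_{\substack{(\varphi',j,\zeta)\in\Phi\\ j\ne i,\ \zeta\le\xi}}\neg\varphi'\Big).$$
We say that a triple *holds* in a report if its sentence does.

These sentences have the shape of the $S_1$-sentences of [9]. There, depth is measured by chains of binary strings coding diagrams. Here it is measured by ranks, and no coding is involved. Comparing ranks shows that the $\psi_i$ are pairwise contradictory.

**Theorem 4.2.** *Let $\tau$ be a source type and $\alpha$ a countable ordinal. Then $\mathfrak K$ is $\alpha$-learnable from $\tau$-sources iff there is a sequence $\{\psi_i\}_{i<\kappa}$ of depth at most $\alpha$ such that, for every weighted copy $M$ of $\mathcal A_i$, we have $M\models\psi_j$ iff $i=j$.*

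Theorem 4.5 of [9] treats the case $b\equiv0$, $\beta=0$, $\alpha<\omega$.

*Proof.* Let $L$ be an $\alpha$-learner with counter $F$. Let $\Phi$ consist of the triples $(\exists p,L(\sigma),F(\sigma))$, where $\sigma$ is a history with last report $p$ and $L(\sigma)\ne{?}$. Fix a weighted copy $M$ of $\mathcal A_i$. Running $L$ on a source with limit $M$ shows that some triple holds in $M$. Let $\xi$ be the least rank of such a triple. It suffices to prove that every triple of rank $\xi$ holding in $M$ has label $i$.

Suppose that such a triple comes from a history $\sigma$ with last report $p$, and that $L(\sigma)\neq i$. Some permuted copy $M'$ of $M$ satisfies $p\sqsubseteq M'$. By (S2), $\sigma$ extends to a source with limit $M'$. Along it there is a later history $\sigma'$ with $L(\sigma')=i$, and so $F(\sigma')<\xi$. By (S1), the triple of $\sigma'$ holds in $M'$, hence in $M$. This contradicts the choice of $\xi$.

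Conversely, let $\Phi$ be given. The learner outputs $?$, with counter $\alpha$, until some triple holds in the current report. It then adopts one of least rank, and replaces it whenever a triple of strictly smaller rank holds. Its conjecture and counter are the label and rank of the adopted triple. On a source whose limit $M$ is a weighted copy of $\mathcal A_i$, it ends, by (S1), with a triple of least rank among those holding in $M$. Since $M\models\psi_i$, that triple has label $i$. □

**Remark 4.3.** Both constructions are effective. Suppose $\mathcal L$ and $b$ are computable, with ordinals taken from a computable well-ordering. Then $L$ and $F$ can be chosen $X$-computable iff $\Phi$ can be chosen $X$-c.e. At stage $s$, the learner consults only the triples enumerated by then.

Given $\Phi$ as in the theorem and a weighted copy $M$ of a member of $\mathfrak K$, choose a triple of least rank holding in $M$. Let $\varphi_M$ be its sentence and $r(M)$ its rank. All such triples have the correct label. Therefore, if $N$ is a weighted copy of a different member,
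$$N\models\varphi_M\quad\Longrightarrow\quad r(N)<r(M).\tag{2}$$

Call $b$ *one-sided* if, for each bounded $R$, at least one of $R$ and $\neg R$ is reliable. This includes informants and texts. For such $b$, one finitary $\mathcal L$-sentence per structure suffices, even with restarts.

**Definition 4.4.** A *ranking* of $\mathfrak K$ assigns to each $i$ an ordinal $r_i$ and a sentence $\varphi_i=\exists\bar x\,\chi_i(\bar x)$, with $\chi_i$ a guard, such that $\mathcal A_i\models\varphi_i$, and $r_j<r_i$ whenever $j\ne i$ and $\mathcal A_j\models\varphi_i$. Its *height* is $\sup_i(r_i+1)$.

**Theorem 4.5.** *Let $b$ be one-sided. Then $\mathfrak K$ is $\alpha$-learnable from $(b,\beta)$-sources iff it has a ranking whose height $h$ satisfies*
$$h\cdot(\beta+1)\le\alpha+1.$$

The case $\beta=0$ is the analogue for structures of the accumulation order criterion of [13].

*Proof.* Given the ranking, let $p_{i,g}$, for $g\le\beta$, be the report with restart counter $g$ that lists the literals of an instance of $\chi_i$ at distinct constants. Let $\Phi$ consist of the triples $(\exists p_{i,g},\,i,\,h\cdot g+r_i)$. Their ranks are at most $\alpha$. A weighted copy of $\mathcal A_i$ with counter $g$ satisfies $\exists p_{i,g}$. If it also satisfies $\exists p_{j,g'}$ with $j\ne i$, then either $g<g'$, or $g=g'$ and $r_i<r_j$. In both cases the second triple has larger rank. So Theorem 4.2 applies.

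Conversely, take $\Phi$ from Theorem 4.2. Let $M_{i,g}$ be $\mathcal A_i$ with all literals fresh and restart counter $g$, and put $r(i,g)=r(M_{i,g})$.

We first show that, for fixed $g$, the ordinals $r(i,g)$ belong to a ranking. In a structure with all literals fresh, $\lambda^\xi$ is equivalent to $\lambda$ if $\lambda$ is reliable, and is true if $\lambda$ is free. In the remaining case $\bar\lambda$ is reliable, and $\lambda^\xi$ is false, equivalent to $\bar\lambda$, or true, according as $\xi=0$, $0<\xi<b(\lambda)$, or $\xi=b(\lambda)$. So on the structures $M_{j,g}$, the sentence $\varphi_{M_{i,g}}$ is equivalent to the existential closure $\varphi_{i,g}$ of a guard. By (2), the pairs $(r(i,g),\varphi_{i,g})$ form a ranking.

Let $r_i$ be the least ordinal assigned to $i$ by any ranking. These minima again form a ranking, with $\varphi_i$ taken from a ranking that attains the minimum at $i$. Let $h$ be its height. We prove by induction on $g$ that
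$$r(j,g)\ge h\cdot g+r_j\quad\text{for all }j.$$

Choose $i$ minimizing $r(i,g)$. Then $\varphi_{i,g}$ holds in $\mathcal A_i$ only, so $r_i=0$. As $\kappa\ge2$, it follows that $\sup_{j\ne i}(r_j+1)=h$. For $g'<g$, every $M_{j,g'}$ satisfies $\varphi_{M_{i,g}}$. So (2) and the induction hypothesis give
$$r(i,g)\ge\sup_{j\ne i}\,(h\cdot g'+r_j+1)=h\cdot(g'+1).$$
Hence $r(i,g)\ge h\cdot g$, and by the choice of $i$ we can write $r(j,g)=h\cdot g+r'_j$ for every $j$. The pairs $(r'_j,\varphi_{j,g})$ form a ranking, so $r'_j\ge r_j$. This completes the induction.

For $g=\beta$ we get $h\cdot\beta+r_j\le\alpha$ for all $j$, that is, $h\cdot(\beta+1)\le\alpha+1$. □

For example, a family that needs exactly $n$ mind changes from informant needs exactly $(n+1)(m+1)-1$ if the informant may restart $m$ times.

## 5. Learning with an unspecified ordinal bound

For arbitrary $b$, the existence of some bound can still be expressed in $\mathcal L$. The learner locates a tuple by reliable facts, and then watches finitely many bounded facts about it.

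**Definition 5.1.** A *test* consists of a guard $\chi(\bar x)$ and finitely many pairwise contradictory finitary quantifier-free formulas $\theta_i(\bar x)$, $i\in I\subseteq\kappa$, in the bounded symbols. A *list of tests for* $\mathfrak K$ is a sequence of tests $(\chi_\xi,\{\theta_{\xi,i}\}_{i\in I_\xi})_{\xi<\eta}$, with $\eta$ countable, such that each $\mathcal A_i$ satisfies, for some $\xi$ with $i\in I_\xi$,
$$\bigwedge_{\zeta<\xi}\neg\exists\bar x\,\chi_\zeta\ \wedge\ \exists\bar x\,\chi_\xi\ \wedge\ \forall\bar x\,(\chi_\xi\to\theta_{\xi,i}).$$

**Theorem 5.2.** *The family $\mathfrak K$ is $\alpha$-learnable from $\tau$-sources for some countable $\alpha$ iff there is a list of tests for $\mathfrak K$.*

*Proof.* Given a list, fix a countable $\omega^e$ above all ordinal values of $b$. At each stage, let $g$ be the restart counter, and let $\xi$ be least such that the report makes some instance $\chi_\xi(\bar a)$ true, if there is one. Keep the same $\bar a$ as long as $(g,\xi)$ is unchanged. Between restarts, $\xi$ can only decrease.

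If the report decides all atoms of the formulas $\theta_{\xi,j}(\bar a)$, $j\in I_\xi$, and makes $\theta_{\xi,i}(\bar a)$ true, the learner outputs $i$. It sets its counter to
$$\omega^e\cdot(\eta\cdot g+\xi)+\varepsilon,$$
where $\varepsilon<\omega^e$ is the natural sum of the weights of these atoms. At other stages it keeps its output and counter, which are initially $?$ and $\omega^e\cdot\eta\cdot(\beta+1)$. A mind change requires either a lexicographic decrease of $(g,\xi)$ or a change of a watched atom, so it lowers the counter. Eventually $\chi_\xi$ is the first guard satisfiable in the presented structure, $\bar a$ satisfies it, and the watched atoms are correct. Then the output is correct.

For the converse, say that a guard $\chi(\bar x)$ *separates* $\mathfrak S\subseteq\mathfrak K$ if it is satisfiable in a member of $\mathfrak S$, and there is a finite set $Z$ of bounded atomic formulas in $\bar x$ on which tuples satisfying $\chi$ in different members of $\mathfrak S$ never agree.

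Suppose that every nonempty $\mathfrak S$ has a separating guard. Recursively, let $\mathfrak S_\xi$ consist of the members in which no $\chi_\zeta$ with $\zeta<\xi$ is satisfiable. If it is nonempty, let $\chi_\xi$ separate it by means of $Z$. Let $I_\xi$ index the members of $\mathfrak S_\xi$ in which $\chi_\xi$ is satisfiable. Let $\theta_{\xi,i}$ be the disjunction of the truth assignments to $Z$ realized in $\mathcal A_i$ by tuples satisfying $\chi_\xi$. These sets of assignments are nonempty and disjoint, so $I_\xi$ is finite. The recursion stops at a countable stage and gives a list of tests.

It remains to show that no ordinal bound exists if some nonempty $\mathfrak S$ has no separating guard. Call a finite set $X$ of reliable literals *possible* if it holds in a copy of a member of $\mathfrak S$. For possible $X$ and a finite set $Y$ of bounded literals, call $(X,Y)$ *good* if the following holds: for every possible $X'\supseteq X$ and every finite set $Z$ of bounded atoms, there are copies of two different members of $\mathfrak S$ that satisfy $X'\cup Y$ and agree on $Z$. By assumption, $(\emptyset,\emptyset)$ is good.

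*Claim.* If $(X,Y)$ is good, $X'\supseteq X$ is possible, and $Z$ is a finite set of bounded atoms, then there is a good $(X'',Y')$ such that $X''\supseteq X'$, $Y'\supseteq Y$, and $Y'$ decides $Z$.

Suppose not, and list the truth assignments to $Z$ as $Y_1,\dots,Y_k$. Put $X_0=X'$. For $l=1,\dots,k$, the pair $(X_{l-1},Y\cup Y_l)$ is not good, so choose a possible $X_l\supseteq X_{l-1}$ and a finite $Z_l$ witnessing this. Since $(X,Y)$ is good, copies of two different members satisfy $X_k\cup Y$ and agree on $Z\cup Z_1\cup\dots\cup Z_k$. They satisfy the same $Y_l$, contrary to the choice of $X_l$ and $Z_l$. This proves the claim.

Now let $L$ be any **Ex**-learner. We build histories without restarts, beginning with the empty report. Between rounds we keep a good pair $(X,Y)$ such that $Y$ contains all bounded literals of the last report.

In a round, choose a copy $\mathcal B$ of some $\mathcal A_j\in\mathfrak S$ satisfying $X\cup Y$, with $j$ different from the index used in the previous round. Withdraw the free literals false in $\mathcal B$, and continue along $\mathcal B$ until $L$ outputs $j$. Let $X'$ be $X$ together with the reliable literals of the report, and let $Z$ be the set of bounded atoms it decides. Take $(X'',Y')$ from the claim. Since $X''\cup Y'$ is consistent, a bounded literal of the report that is not in $Y'$ belongs neither to $X'$ nor to $Y$. It is therefore unreliable and fresh. Withdraw all such literals, and pass to $(X'',Y')$.

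Every history built in this way is an initial segment of a source for a copy of a member of $\mathfrak K$. Successive rounds force different conjectures, so a counter for $L$ would descend infinitely often. □

## 6. $\alpha$-learning when every fact can be revised

In this section $\mathcal L$ is finite. For a countable ordinal $\delta\ge1$, let $\mathrm{mc}_\delta(\mathfrak K)$ be the least $\alpha$, if any, such that $\mathfrak K$ is $\alpha$-learnable from sources with $b\equiv\delta$ and $\beta=0$.

A *pattern* is an atomic formula $R(\dots)$ whose set of variables is $\{x_0,\dots,x_l\}$ for some $l$. Let $P$ be the finite set of patterns. Each atom has a unique pattern, obtained by listing its constants in increasing order. For $t\in2^P$, let $\mathcal C_t$ be the structure on $\omega$ in which an atom holds iff $t$ gives its pattern the value $1$. These structures are chainable in the sense of Fraïssé [10]. The set of *indiscernible types* of $\mathcal A$ is
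$$\mathrm{Ind}(\mathcal A)=\{t\in2^P\mid\text{every finite substructure of }\mathcal C_t\text{ embeds into }\mathcal A\}.$$
It depends only on the existential theory of $\mathcal A$.

We use Ramsey's theorem [17] in two forms. First, $\mathrm{Ind}(\mathcal A)\ne\emptyset$ for every infinite $\mathcal A$. Second, for all $k$ and $m$ there is an $N$ such that any $k+1$ structures on $\{0,\dots,N-1\}$ have a common $m$-element subset on which each is isomorphic, by the increasing enumeration, to some $\mathcal C_t\restriction m$.

**Definition 6.1.** Let $Q$ be a finite set, and let $T\subseteq2^Q$ be colored. A *position* is a pair $(t,c)$, where $t\in T$ and $c$ maps $Q$ to ordinals. Write $(t,c)\sqsubseteq(t',c')$ if
$$c(z)\ge c'(z)+|t(z)-t'(z)|\quad\text{for all }z\in Q.$$
By recursion on the natural sum of the values of $c$, define
$$\mathrm{rk}(t,c)=\sup\{\mathrm{rk}(t',c')+1\mid(t,c)\sqsubseteq(t',c'),\ t\text{ and }t'\text{ have different colors}\}.$$
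Let $w_T(\delta)$ be the largest rank of a position with $c\equiv\delta$.

Since $\sqsubseteq$ is transitive, the rank never increases along it. For finite $n$, the number $w_T(n)$ is the greatest number of color changes in a walk through $T$ that changes each coordinate at most $n$ times.

**Theorem 6.2.** *For every countable $\delta\ge1$, the bound $\mathrm{mc}_\delta(\mathfrak K)$ exists iff the sets $\mathrm{Ind}(\mathcal A_i)$ are pairwise disjoint. In that case $\kappa\le2^{|P|}$ and*
$$\mathrm{mc}_\delta(\mathfrak K)\le w_T(\delta)\le\mathrm{mc}_{\delta+1}(\mathfrak K),$$
*where $T=\bigcup_i\mathrm{Ind}(\mathcal A_i)$ and the elements of $\mathrm{Ind}(\mathcal A_i)$ have color $i$.*

To apply Ramsey's theorem to transfinite ranks, we need witnesses for them whose size does not depend on $Q$.

**Lemma 6.3.** *For every ordinal $\nu$ there are $k\in\omega$, a set $E\subseteq\{0,\dots,k\}^2$, and an ordinal-valued function $f$ on $2^{k+1}$ with the following property. For every finite $Q$ and colored $T\subseteq 2^Q$, we have $\mathrm{rk}(t,c)\ge\nu$ iff there are $t_0=t,t_1,\dots,t_k\in T$ such that*

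- *$t_l$ and $t_{l'}$ have different colors for all $(l,l')\in E$, and*
- *$c(z)\ge f(t_0(z),\dots,t_k(z))$ for all $z\in Q$.*

*Proof.* We use induction on $\nu$, the case $\nu=0$ being trivial. Write $\nu=\mu+\omega^e$. We claim that $\mathrm{rk}(t,c)\ge\nu$ iff there is a position $(v,d)\sqsupseteq(t,c)$ of rank at least $\mu$ such that

- (a) if $e=0$, then $t$ and $v$ have different colors;
- (b) if $e>0$, then there is $u\in T$, colored differently from $v$, such that $c(z)\ge d(z)+\omega^e$ whenever $u(z)\ne v(z)$.

The claim implies the lemma. Indeed, by the induction hypothesis, $\mathrm{rk}(v,d)\ge\mu$ means that $d(z)\ge f_\mu(v_0(z),\dots,v_{k_\mu}(z))$ for a suitable tuple beginning with $v_0=v$. The other conditions on $d$ persist when $d$ is lowered, so we may take equality and substitute. This gives conditions of the required form on $(t,u,v_0,\dots,v_{k_\mu})$.

For $e=0$ the claim is the definition of rank, so let $e>0$. Suppose that $u,v,d$ are given. For $\zeta<\omega^e$, let $d_\zeta(z)=d(z)+2\cdot\zeta$ where $u$ and $v$ differ, and $d_\zeta(z)=d(z)$ elsewhere. From $(v,d_{\zeta+1})$ we can move through $u$ to $(v,d_\zeta)$. By induction, using monotonicity at limits, $\mathrm{rk}(v,d_\zeta)\ge\mu+\zeta$. Since $2\cdot\zeta+1<\omega^e$, we have $(t,c)\sqsubseteq(v,d_\zeta)$. Hence $\mathrm{rk}(t,c)\ge\mu+\omega^e$.

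Now suppose that there are no such $u,v,d$. Write $c(z)=\omega^e\cdot q_z+\varepsilon_z$ with $\varepsilon_z<\omega^e$. For $d\le c$, let coordinate $z$ contribute $\varepsilon+1$ if $d(z)=\omega^e\cdot q_z+\varepsilon$, and $0$ if $d(z)<\omega^e\cdot q_z$. Let $H(d)$ be the natural sum of the contributions. Then $H$ is monotone and $H(d)<\omega^e$.

Let $(t,c)\sqsubseteq(u,d')\sqsubseteq(v,d)$, where $u$ and $v$ have different colors and $\mathrm{rk}(v,d)\ge\mu$. As (b) fails, some $z$ has $u(z)\ne v(z)$ and $c(z)<d(z)+\omega^e$. This forces $\omega^e\cdot q_z\le d(z)<d'(z)$, so $H(d)<H(d')$. By induction on $H(d')$, we obtain $\mathrm{rk}(u,d')\le\mu+H(d')$ for all $(u,d')\sqsupseteq(t,c)$. In particular, $\mathrm{rk}(t,c)\le\mu+H(c)<\nu$. □

*Proof of Theorem 6.2.* Suppose that $\mathrm{mc}_\delta(\mathfrak K)$ exists, and take a list of tests from Theorem 5.2. No literal is reliable, so $\chi_0(\bar x)$ holds of all tuples of distinct elements. Hence every such tuple in $\mathcal A_i$ satisfies $\theta_{0,i}$. No structure of size $|\bar x|$ then embeds into two members, and the sets $\mathrm{Ind}(\mathcal A_i)$ are disjoint.

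From now on assume that they are disjoint. They are nonempty, so $\kappa\le2^{|P|}$.

*The first inequality.* Choose $m$, at least as large as all arities, such that $\mathcal C_t\restriction m$ embeds into $\mathcal A_i$ only if $t\in\mathrm{Ind}(\mathcal A_i)$. Take $k,E,f$ from Lemma 6.3 for $\nu=w_T(\delta)+1$, and then $N$ from Ramsey's theorem for $k$ and $m$.

Let $Q$ be the set of atoms over $\{0,\dots,N-1\}$. Let $T'\subseteq2^Q$ consist of the structures on this set that embed into a member of $\mathfrak K$. Each of them contains some $\mathcal C_t\restriction m$, so the member is unique. We use its index as the color.

We show that $w_{T'}(\delta)\le w_T(\delta)$. Otherwise, Lemma 6.3 gives $\mathcal D_0,\dots,\mathcal D_k\in T'$ that satisfy the conditions in $E$ and
$$\delta\ge f(\mathcal D_0(z),\dots,\mathcal D_k(z))\quad\text{for all }z\in Q.$$
On a common $m$-element subset they become $\mathcal C_{t_0}\restriction m,\dots,\mathcal C_{t_k}\restriction m$. Each $t_l$ lies in $T$ and has the color of $\mathcal D_l$. Every pattern occurs on that subset, so $\delta\ge f(t_0(z),\dots,t_k(z))$ for all $z\in P$. The lemma now gives $w_T(\delta)\ge\nu$, which is false.

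The learner starts with output $?$ and counter $w_T(\delta)$. Whenever the report decides $Q$ and describes some $\mathcal D\in T'$ with weights $c$, it outputs the color of $\mathcal D$ and sets its counter to $\mathrm{rk}(\mathcal D,c)$. At other stages it changes nothing. Successive positions are related by $\sqsubseteq$, so this is a valid counter, and the final conjecture is correct.

*The second inequality.* Let $L$, with counter $F$, learn $\mathfrak K$ from sources with $b\equiv\delta+1$. For $t\in T$ and $c\le\delta$, let $\mathcal C_{t,c}$ be $\mathcal C_t$ with weight $c(z)$ on the literals of pattern $z$. We prove the following by induction on $\mathrm{rk}(t,c)$. If $t$ has color $i$, then every history whose last report is $\sqsubseteq\mathcal C_{t,c}$ extends to an initial segment $\sigma$ of a source for a copy of $\mathcal A_i$ such that
$$L(\sigma)=i\quad\text{and}\quad F(\sigma)\ge\mathrm{rk}(t,c).$$

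Append the restriction of $\mathcal C_{t,c}$ to the atoms decided so far. It is true in a copy of $\mathcal A_i$, because $t\in\mathrm{Ind}(\mathcal A_i)$. Continue along this copy until a history $\sigma$ with $L(\sigma)=i$ is reached.

Let $(t',c')\sqsupseteq(t,c)$, with $t'$ of another color. The last report of $\sigma$ is $\sqsubseteq\mathcal C_{t',c'}$. For the old atoms this follows from $(t,c)\sqsubseteq(t',c')$, and the new atoms have weight $\delta+1$, which exceeds all values of $c'$. By induction, $\sigma$ has an extension with a different conjecture and counter at least $\mathrm{rk}(t',c')$. So $F(\sigma)>\mathrm{rk}(t',c')$, which completes the induction. Starting from the empty report gives $\mathrm{mc}_{\delta+1}(\mathfrak K)\ge w_T(\delta)$. □

**Corollary 6.4.** *Suppose the sets $\mathrm{Ind}(\mathcal A_i)$ are pairwise disjoint. Take a variable $x_{uv}\ge0$ for each unordered pair of differently colored $u,v\in T$. Let $\rho$ be the maximum of $\sum x_{uv}$ subject to*
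$$\sum_{u(z)\ne v(z)}x_{uv}\le1\quad\text{for all }z\in P.$$
*Then $\rho$ is rational, and $\mathrm{mc}_n(\mathfrak K)=\rho n+O(1)$ as $n\to\infty$.*

*Proof.* The linear program is bounded and has rational coefficients, so $\rho$ is rational. Counting how often a walk uses each pair gives $w_T(n)\le\rho n$. Conversely, let $s$ be the number of pairs, let $n\ge s$, and fix an optimal solution. For each pair in turn, move to $u$ and then take $\lfloor x_{uv}(n-s)\rfloor$ steps alternating between $u$ and $v$. Each coordinate changes at most $n$ times, so $w_T(n)\ge\rho(n-s)-s$. Finally, $w_T(n-1)\le\mathrm{mc}_n(\mathfrak K)\le w_T(n)$ for $n\ge2$. □

The slope need not be an integer. Take unary predicates $U_0,U_1,U_2$, and let $U_i$ hold everywhere in $\mathcal A_i$ while the other two are empty. Then $\rho=3/2$.

For undirected graphs without loops, we obtain an exact answer for all ordinals.

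**Corollary 6.5.** *Let $\delta\geq1$. A family of at least two graphs is $\alpha$-learnable from sources with $b\equiv\delta$ and $\beta=0$ iff $\alpha\ge\delta$ and the family consists of two graphs, one with bounded clique size and the other with bounded independent set size.*

*Proof.* The only indiscernible types of graphs are the complete and the edgeless one. So the sets $\mathrm{Ind}(\mathcal A_i)$ are disjoint exactly for the stated pairs. Every color change then alters the same coordinates, so $w_T(\delta)\le\delta$.

For the lower bound, let $N_{i,\xi}$ be $\mathcal A_i$ with all weights equal to $\xi\le\delta$, where $i\le1$. If $\zeta<\xi$, then $N_{i,\xi}\sqsubseteq N_{1-i,\zeta}$, and (2) gives $r(N_{1-i,\zeta})<r(N_{i,\xi})$. By induction, $r(N_{i,\xi})\ge\xi$, and hence $\alpha\ge\delta$. □

Thus the hierarchy of sources, which collapses for **Ex**-learning by Corollary 3.2, is strict at every level once mind changes are counted.

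**Remark 6.6.** The indiscernible types do not always determine $\mathrm{mc}_\delta$ exactly, so the two inequalities of Theorem 6.2 cannot be replaced by an equation. Take two unary predicates, and write the type of an element as a pair of bits. Let $\mathfrak K$ consist of the three structures in which all elements have type $00$, $01$, or $11$, respectively. Obtain $\mathfrak K'$ by giving one element of the first structure, and one of the third, the type $10$. The two families have the same colored set $T$, with $w_T(1)=2$. Presenting the three structures in order shows that $\mathrm{mc}_1(\mathfrak K)=2$.

However, $\mathrm{mc}_1(\mathfrak K')\le1$. The learner waits for four elements with reported types $(10,00,00,00)$, $(01,01,01,01)$, or $(10,11,11,11)$. From then on it names the unique member into which their current diagram embeds, whenever there is one. In the first and third cases, a mind change uses up both bits of some element, leaving it with a type that occurs only in the newly named member. In the second case, it fixes the second bit at $0$ on three elements, or the first bit at $1$ on three elements. In every case a second mind change is impossible.
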